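# On the Number of Pieces of Convex Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex piecewise quadratic function (CPQF) may use the same quadratic expression on many polyhedra. We bound the least number of polyhedra in terms of the number $k$ of distinct expressions, uniformly in the dimension. For general CPQFs, the worst case is $2^{\Theta(k)}$. For the difference-definite type introduced by Sun, we prove the quasi-polynomial bound $2^{O((\log\kappa)^{13}(\log k)^2)}$, where $\kappa\le k$ is the largest number of expressions meeting at an interior point. The exponent 2 cannot be lowered: there are differentiable CPQFs on simplices of growing dimension, with $\kappa\le4$, that need $2^{(\log k)^{2-o(1)}}$ polyhedra. We also show that every difference-definite CPQF is a sum of a convex polyhedral function, a quadratic function, and differentiable piecewise quadratic functions of at most $\log_2\kappa$ linear forms each. The last two kinds of summands need not be convex, and the number of linear forms is best possible.

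**Key Words.** Piecewise quadratic functions, convex polyhedra, hyperplane arrangements, partial separability, lower bounds.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a convex piecewise quadratic function (CPQF). Thus, $f$ is convex, and $\operatorname{dom}f$ can be cut into finitely many convex polyhedra, the *pieces*, on each of which $f$ is a polynomial of degree at most two. These polynomials are the *expressions* of $f$. The size of $f$ can be measured by the number $k$ of distinct expressions, or by the least possible number $\nu(f)$ of pieces. For a convex piecewise affine function, the two numbers coincide. For a CPQF, the set on which one expression is used need not be convex or even connected. We ask how much larger than $k$ the number $\nu(f)$ can be.

Sun (Ref. 1) studied how the relations among the expressions govern the global structure of a CPQF. He called $f$ *difference-definite* if the expressions on any two neighboring pieces differ by a function with a positive or negative semidefinite Hessian, and *difference-indefinite* otherwise. The first class contains the convex polyhedral functions, the differentiable CPQFs, and the monitoring functions of extended linear-quadratic programming with a positive-definite matrix. Sun proved that a difference-definite CPQF whose pieces are boxes is a convex quadratic function plus a separable CPQF. Our results show how much global structure the class retains when the pieces are arbitrary.

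Later work on piecewise quadratic functions includes the algebraic representation of Ref. 2. The comparison of pieces with expressions has been studied for continuous, nonconvex piecewise affine functions. For these, Ref. 3 gives a bound that is factorial in $k$, and Ref. 4 gives the nearly sharp bound $O(k^{n+1})$ in fixed dimension. Both count cells of hyperplane arrangements. The same count applies to CPQFs, but it is exponential in $k$ when the dimension is unrestricted. We know of no earlier subexponential upper bound, or superpolynomial lower bound, for the difference-definite class.

Throughout, $k\ge2$ and $\log$ has base two. We write $\kappa$ for the largest number of distinct expressions on the pieces containing one interior point of $\operatorname{dom}f$, so that $2\le\kappa\le k$. In Section 2, we observe that a difference-indefinite CPQF can need $k2^{k-1}$ pieces. In Section 3, we prove that a difference-definite CPQF has at least $2^r$ expressions at any point where its Hessian has, in a precise sense, a jump of order $r$. This gives a sharp counterpart of Sun's separability theorem for arbitrary pieces. In Section 4, we deduce that every difference-definite CPQF satisfies
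$$\log\nu(f)\le C(\log\kappa)^{13}(\log k)^2,$$
with an absolute constant $C$. We then construct differentiable examples with $\kappa\le4$ and $\log\nu(f)\ge(\log k)^{2-o(1)}$. Hence, Sun's condition lowers the worst case from exponential to quasi-polynomial, but not to polynomial.

## 2. Pieces of General Convex Piecewise Quadratic Functions

As in Ref. 1, we take $\operatorname{dom}f$ and all pieces to be $n$-dimensional, and the pieces to have disjoint interiors. Two pieces are *neighboring* if their intersection has dimension $n-1$. Put $\Omega=\operatorname{int}\operatorname{dom}f$. Given a finite family of hyperplanes, the *cells* of an open convex set are the components that remain after the hyperplanes are removed.

Let $q_1,\dots,q_k$ be the expressions of $f$. For $i\ne j$, the zero set of $q_i-q_j$ contains at most two hyperplanes. Let $\mathcal A_i$ consist of these hyperplanes for all $j\neq i$, and let $\mathcal A=\bigcup_i\mathcal A_i$. Then,
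$$|\mathcal A_i|\le2(k-1),\qquad|\mathcal A|\le k(k-1).$$

**Proposition 2.1.** Every CPQF with $k$ expressions satisfies $\nu(f)\le k4^{k-1}$. For every $k\ge2$, there is a difference-indefinite CPQF on $\mathbb R^k$ with $k$ expressions and $\nu(f)=k2^{k-1}$.

**Proof.** A segment in general position in $\Omega$ passes only between neighboring pieces. If the expression changes from $q_i$ to $q_j$ along it, then $q_i=q_j$ on the common boundary, which therefore belongs to $\mathcal A_i$. Hence, in a cell of $\Omega$ with respect to $\mathcal A_i$, the expression $q_i$ is used everywhere or nowhere. The closures of the cells of the first kind, for $i=1,\dots,k$, form a system of at most $k4^{k-1}$ pieces.

For the second assertion, take the convex function
$$f(x)=\max_i q_i(x),\qquad q_i(x)=\|x\|^2-x_i^2.$$
It equals $q_i$ on each of the $2^{k-1}$ polyhedra
$$\{x\mid\sigma_jx_j\ge|x_i|\text{ for all }j\ne i\},\qquad\sigma_j=\pm1,$$
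and all differences $q_i-q_j$ are indefinite. Consider the $k2^{k-1}$ points having one coordinate $x_i=1/2$ and all other coordinates $\pm1$. Near such a point, $f=q_i$. At the midpoint of two such points with the same $i$, we have $f>q_i$. Thus, no piece contains two of these points. $\square$

**Remark 2.1.** For fixed $n$, the same cell count gives $\nu(f)=O(k^{n+1})$. Any superpolynomial example must therefore have growing dimension.

## 3. Partial Separability of the Difference-Definite CPQF

From now on, $f$ is difference-definite, and cells are taken with respect to $\mathcal A$. By the preceding proof, the Hessian $H$ of $f$ is constant on each cell of $\Omega$. Expressions that meet along $\{x\mid a^Tx=b\}$ differ by a product $(a^Tx-b)(\bar a^Tx-\bar b)$, and semidefiniteness forces $\bar a$ to be a multiple of $a$ (Ref. 1, Proposition 2.1). Thus, $H$ has the following property:

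(R) The values on two cells sharing a facet with normal $a$ differ by a multiple of $aa^T$.

Consequently, the values on any two cells touching a point $p\in\Omega$ differ by a linear combination of matrices $aa^T$, where the vectors $a$ are normals of hyperplanes through $p$. To see this, join the cells by a segment in general position near $p$.

We measure the complexity of $H$ by the degree of Varchenko and Gelfand (Ref. 6). The next two definitions and the lemma apply to any finite family of hyperplanes $\{\ell_i=0\}$, $i=1,\dots,M$, and any open convex set $U$.

**Definition 3.1.** A *step function* on $U$ assigns a vector to each cell of $U$. Its *degree* is the least degree of a polynomial in $\operatorname{sgn}\ell_1,\dots,\operatorname{sgn}\ell_M$ that represents it. The zero function has degree $-1$.

Such a polynomial exists because distinct cells have distinct sign vectors. A *flat* is a nonempty intersection of some of the hyperplanes, or $\mathbb R^n$ itself. A point of a flat $X$ is *generic* if every hyperplane of the family through it contains $X$.

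**Definition 3.2.** Let $X$ be a flat of codimension $r$, let $p\in X\cap U$ be generic, and let $v_1,\dots,v_r$ span a complement of the direction space of $X$. For $\varepsilon\in\{\pm1\}^r$, let $C_\varepsilon$ be the cell containing $p+\sum_j\varepsilon_j\delta^jv_j$ for all small $\delta>0$. The vector
$$\sum_\varepsilon\varepsilon_1\cdots\varepsilon_r\,F(C_\varepsilon)\tag{1}$$
is called a *jump of order $r$* of the step function $F$ at $X$.

If $\ell_i$ vanishes on $X$, its sign on $C_\varepsilon$ is $\pm\varepsilon_j$, where $j$ is the first index for which $\ell_i$ is not constant along $v_j$. Otherwise, its sign does not depend on $\varepsilon$. If $F$ is also a step function for a subfamily of the hyperplanes, then each jump for the subfamily is a jump for the whole family, as one sees by moving $p$ slightly within $X$.

The following lemma is essentially from Ref. 6. We include a proof for convex $U$.

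**Lemma 3.1.** Let $F$ be a step function on $U$, and let $r\ge0$.

(i) If $\deg F\le r$, then all jumps of order greater than $r$ vanish, and a jump of order $r$ does not depend on the generic point $p\in X\cap U$.

(ii) If all jumps of order $r$ vanish, then $\deg F\le r-1$.

(iii) Deleting hyperplanes across which $F$ never changes does not increase its degree.

**Proof.** A product of $d$ signs involves at most $d$ of the $\varepsilon_j$, so it contributes nothing to a jump of order greater than $d$. It contributes to a jump of order $d$ only if all its hyperplanes contain $X$, and then the contribution does not depend on $p$. This proves (i).

We prove (ii) by induction on $M$, for all $n$ and $r$. The cases $r=0$ and $M=0$ are immediate, and a hyperplane missing $U$ can be deleted. Otherwise, let $D$ be the value of $F$ on the positive side of $h=\{\ell_M=0\}$ minus its value on the negative side. This is a step function on $U\cap h$ for the traces of the other hyperplanes. Its jumps of order $r-1$ are jumps of order $r$ of $F$, obtained by taking $v_r$ to point to the positive side of $h$. By induction, $D$ is represented by a polynomial $P$ of degree at most $r-2$ in the other signs. The function
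$$F-P\,(1+\operatorname{sgn}\ell_M)/2$$
does not change across $h$, and its jumps of order $r$ vanish by (i). By induction, it has degree at most $r-1$, and hence so does $F$.

For (iii), let $r=\deg F$. All jumps of order $r+1$ vanish, also for the subfamily, so (ii) applies. $\square$

Let $E$ be the vector-valued step function on $\Omega$ that has one coordinate for each value $H_0$ of $H$, namely the indicator of $\{H=H_0\}$.

**Proposition 3.1.** If $E$ has a nonzero jump of order $r$ at the point $p$, then $H$ takes at least $2^r$ distinct values on the cells touching $p$. Consequently, $\deg E\le\log\kappa$.

**Proof.** The second assertion follows from the first and Lemma 3.1(ii). The first is clear for $r\le1$, so let $r\ge2$. Choose $H_0$ whose indicator has a nonzero jump $J$ for the data $X,p,v_1,\dots,v_r$. Put $V=[v_1,\dots,v_r]$ and
$$S(x)=V^T[H(p+\delta Vx)-H_0]V,\qquad x\in\mathbb R^r,$$
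with $\delta>0$ small. This is a step function for a family of hyperplanes through the origin of $\mathbb R^r$, and it satisfies (R). Near $p$, the symmetric matrix $H-H_0$ annihilates the direction space of $X$. Hence, $S=0$ exactly where $H=H_0$.

Add the coordinate hyperplanes of $\mathbb R^r$ to the family. The nonzero faces of the closed cells are then pointed cones, and they decompose the unit sphere. For such a face $\sigma$, choose a cell $C$ whose closure contains it, and put
$$\Lambda_\sigma=\{(x,S(C)x)\mid x\in\operatorname{span}\sigma\}\subset\mathbb R^{2r}.$$
By (R), this subspace does not depend on $C$. It has dimension $\dim\sigma$ and increases with $\sigma$. Since $S(C)$ is symmetric,
$$x^Ty'=y^Tx',\qquad\text{for all }(x,y),(x',y')\in\Lambda_\sigma.\tag{2}$$

List the coordinates of $\mathbb R^{2r}$ in the order
$$x_1,\dots,x_r,\;y_r,\dots,y_1.$$
Let $I(\sigma)$ be the set of those coordinates that occur as the last nonzero coordinate of a vector in $\Lambda_\sigma$. By Gaussian elimination, $|I(\sigma)|=\dim\sigma$. Moreover, $I(\sigma)$ cannot contain both $x_j$ and $y_j$. Indeed, if $(x,y)$ ends at $x_j$ and $(x',y')$ ends at $y_j$, then $y=0$ and $x^Ty'=x_jy'_j\ne0$, contrary to (2).

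Thus, $I(\sigma)$ is a proper face of the $r$-dimensional cross-polytope whose pairs of opposite vertices are labeled $x_j,y_j$. Since $I$ preserves strict inclusions, it defines a simplicial map between the barycentric subdivisions of two $(r-1)$-spheres. We compute its topological degree at the simplex
$$\{x_1\}\subset\{x_1,x_2\}\subset\dots\subset\{x_1,\dots,x_r\}.$$
A chain $\sigma_1\subset\dots\subset\sigma_r$ is mapped to this simplex if and only if
$$\operatorname{span}\sigma_j=\operatorname{span}\{e_1,\dots,e_j\}\ \text{ for all }j,\qquad\text{and }S=0\text{ on }\operatorname{int}\sigma_r.$$
The chains satisfying the first condition correspond bijectively to sign vectors $\varepsilon$: the face $\sigma_j$ has $\sum_{i\le j}\varepsilon_i\delta^ie_i$ in its relative interior. The matrix formed by these $r$ points is triangular, so the chain has orientation $\varepsilon_1\cdots\varepsilon_r$. By (1), the degree of the map is $\pm J\ne0$.

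The map is therefore onto, and each of the $2^r$ facets of the cross-polytope equals $I(\overline C)$ for some cell $C$. Since $I(\overline C)$ is determined by $S(C)$, the function $S$ takes at least $2^r$ values. $\square$

**Remark 3.1.** The map $I$ is Tits' retraction of the symplectic building onto an apartment (see Ref. 7), written in coordinates. A related bound is the theorem of Blind and Blind (Ref. 8) that an $r$-polytope without triangular faces has at least $2^r$ vertices. Proposition 3.1 counts distinct Hessians, whose regions need not be convex or connected.

Our examples use the following multivariate truncated power (compare Ref. 9):
$$\phi_r(x)=\int_0^\infty\max\Big\{0,\min_{1\le i\le r}(x_i-it)\Big\}\,dt,\qquad x\in\mathbb R^r.\tag{3}$$
It is positively homogeneous of degree two, positive on the open positive orthant, and zero elsewhere. Its $i$th partial derivative is the length of the interval on which the $i$th line gives a positive minimum. This length is the positive part of
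$$\min\Big\{\frac{x_i}{i},\ \min_{j>i}\frac{x_j-x_i}{j-i}\Big\}-\max\Big\{0,\ \max_{j<i}\frac{x_i-x_j}{i-j}\Big\}.$$
Hence, $\nabla\phi_r$ is continuous and piecewise linear. The set of indices with an interval of positive length determines the endpoints of all these intervals as linear functions of $x$. Therefore, $\phi_r$ has at most $2^r$ expressions, one of which is zero.

For large $c$, the function $c\|x\|^2+\phi_r(x)$ is a differentiable CPQF. Every differentiable CPQF is difference-definite, because its neighboring expressions differ by a multiple of $(a^Tx-b)^2$.

**Proposition 3.2.** Every difference-definite CPQF can be written on its domain as
$$f=w+q+g_1+\dots+g_s,\tag{4}$$
where $w$ is convex polyhedral, $q$ is quadratic, and each $g_j$ is a differentiable piecewise quadratic function of at most $\lfloor\log\kappa\rfloor$ linear forms. Here, $q$ and the $g_j$ are not required to be convex. For every $r\ge1$, there is a differentiable CPQF with at most $2^r$ expressions for which every representation (4) has a term $g_j$ requiring $r$ linear forms.

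**Proof.** We remove flats of maximal codimension one level at a time, as is done for piecewise affine functions in Ref. 5. Since $H$ is a linear function of $E$, we have $\deg H\le\log\kappa$.

Suppose that a symmetric-matrix step function $H$ satisfies (R) and has degree $r\ge1$. For each flat $X$ of codimension $r$ meeting $\Omega$, choose a generic point $p\in X\cap\Omega$ and a value $H_0$ on a cell touching $p$. With $\delta>0$ small, put
$$S_X(x)=H(p+\delta(x-p))-H_0,\qquad g_X(x)=\tfrac12(x-p)^TS_X(x)(x-p).$$
By (R), $g_X$ extends to a differentiable piecewise quadratic function with Hessian $S_X$. It is constant along $X$, so it depends on $r$ linear forms.

By Lemma 3.1(i), $S_X$ and $H$ have the same jumps at $X$. Let $X'\ne X$ be another flat of codimension $r$. The normals of the hyperplanes containing both $X$ and $X'$ span a space of dimension less than $r$. By Gaussian elimination, their signs involve fewer than $r$ of the $\varepsilon_j$ in (1). Hence, the jumps of $S_X$ at $X'$ vanish. By Lemma 3.1(ii), $H-\sum_XS_X$ has degree at most $r-1$, and it still satisfies (R).

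Repeating this step, we obtain $q$ and $g_j$ such that $w=f-q-\sum_jg_j$ is continuous and piecewise affine. Along every line, $w$ has the same slope jumps as $f$. These are nonnegative, so $w$ is convex.

For the last assertion, take $f=c\|x\|^2+\phi_r$ on $\mathbb R^r$. Suppose that (4) holds and that each $g_j$ is constant along some $v_j\ne0$. We may assume $s\ge1$. After changing signs of the $v_j$, there is a vector $b$ with positive coordinates such that $b^Tv_j>0$ for all $j$. The product of the difference operators $F\mapsto F-F(\cdot-v_j)$ annihilates $\nabla^2\phi_r$ almost everywhere. However, $\nabla^2\phi_r$ vanishes where $b^Tx<0$, so this product leaves it unchanged near the origin, where it is not zero. This is a contradiction. $\square$

## 4. Pieces of the Difference-Definite CPQF

We now cut $\Omega$ into convex sets on which $E$ has smaller and smaller degree. To *cut* an open convex polyhedron means to find disjoint open convex polyhedra inside it whose closures cover it. Flats $X_1,\dots,X_t$ of codimension $r$ are *transversal in $U$* if their intersection meets $U$ and has codimension $rt$.

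The first lemma adapts two ideas about Boolean functions. One is the use of Markov's inequality by Nisan and Szegedy (Ref. 10). The other is the argument of Nisan and Smolensky on disjoint monomials of top degree (see Ref. 11).

**Lemma 4.1.** Let $U\subset\Omega$ be open and convex, and suppose that $E$ has degree at most $r$ on $U$, where $r\ge1$. Let $X_1,\dots,X_t$ be flats of codimension $r$, transversal in $U$, at each of which $E$ has a nonzero jump in $U$. Then,
$$t\le8r^2\lceil\log\kappa\rceil^2.$$

**Proof.** Place the origin at a generic point of $Y=X_1\cap\dots\cap X_t$ in $U$. Let $B\subset U$ be an open ball around the origin that meets only hyperplanes through the origin. Write
$$\mathbb R^n=Y\oplus V_1\oplus\dots\oplus V_t,$$
where $X_s$ is the sum of all summands except $V_s$. For each hyperplane $\{\ell=0\}$ of $\mathcal A$ through the origin, let $\operatorname{supp}\ell$ be the set of $s$ such that $\ell$ does not vanish identically on $V_s$. This set is nonempty.

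Choose $u_s\in V_s$ in general position, small and rapidly decreasing in norm, so that
$$|\ell(u_s)|>\sum_{s'>s}|\ell(u_{s'})|,\qquad\text{whenever }s\in\operatorname{supp}\ell.\tag{5}$$
Put $u=\sum_su_s$. By (5), $u$ lies in a cell, and $u-u_s$ is a generic point of $X_s$. By Lemma 3.1(i), $E$ has a nonzero jump at $u-u_s$, so it is not constant near that point. The cells there are cut out by hyperplanes containing $X_s$. Hence, there are arbitrarily small $w_s\in V_s$, in general position, with
$$E(u-u_s+w_s)\ne E(u).\tag{6}$$

For $z\in\{0,1\}^t$, put
$$x(z)=\sum_{z_s=0}u_s+\sum_{z_s=1}w_s.$$
We can arrange that all these points lie in cells of $B$. The sign of $\ell(x(z))$ depends only on the $z_s$ with $s\in\operatorname{supp}\ell$. If one of these variables is zero and the $w_s$ are small enough, then (5) shows that this sign is $\operatorname{sgn}\ell(u_s)$ for the first $s\in\operatorname{supp}\ell$ with $z_s=0$.

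Call $\ell$ *active* if $H$ changes across its hyperplane somewhere in $B$. By (R), an active hyperplane is determined by a pair of values of $H$ in $B$. Thus, there are fewer than $\kappa^2/2$ of them. By Lemma 3.1(iii), $E$ is represented on $B$ by a polynomial of degree at most $r$ in the active signs.

Let $L=2\lceil\log\kappa\rceil$, and choose $T\subset\{1,\dots,t\}$ uniformly at random. With probability at least $1/2$, we have $|T|\ge t/2$. The probability that $T$ contains the first $L$ elements of some active support of size at least $L$ is less than $(\kappa^2/2)2^{-L}\le1/2$. Fix a set $T$ with $|T|\ge t/2$ for which this does not happen, and put $z_s=0$ for $s\notin T$. Each active sign now depends on at most $L$ variables.

It follows that the indicator of the event $E(x(z))=E(u)$, which is a coordinate of $E(x(z))$, is a multilinear polynomial $G$ on $\{0,1\}^T$ of degree at most $rL$. We have $G(0)=1$, and by (6), $G$ vanishes at every unit vector. The polynomial $P(\rho)=G(\rho,\dots,\rho)$ maps $[0,1]$ into $[0,1]$ and satisfies $P'(0)=-|T|$. By Markov's inequality, a polynomial of degree at most $d$ mapping $[0,1]$ into itself has $|P'|\le d^2$ on that interval. Therefore, $t/2\le(rL)^2$. $\square$

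The second lemma combines Yannakakis' elimination scheme for cliques and independent sets (Ref. 12) with the classical centerpoint argument.

**Lemma 4.2.** Let $U$ be an open convex polyhedron, and let $\mathcal X$ be a family of $N\ge1$ flats of codimension $r\ge1$ meeting $U$. Suppose that no more than $\tau$ of them are transversal in $U$. Then, $U$ can be cut into at most
$$2^{O(r^2\tau^2\log^2(N+1))}$$
parts, none of which meets a flat of $\mathcal X$. The implied constant is absolute.

**Proof.** Put $R=r\tau$. We describe one cutting step for a part $U'$ that meets $N'\ge1$ of the flats. Let $t\ge1$ be the largest size of a subfamily transversal in $U'$, and let $Y_1,\dots,Y_m$ be the intersections of the transversal subfamilies of this size. Then, $m\le N^\tau$. Choose affine surjections $\pi_j:\mathbb R^n\to\mathbb R^{rt}$ with $Y_j=\pi_j^{-1}(0)$.

Let $X\in\mathcal X$ meet $U'$. The origin is not an interior point of the convex set $\pi_j(X\cap U')$. Otherwise, $X\cap Y_j$ would meet $U'$ and have codimension $r(t+1)$, contrary to the choice of $t$. Hence, there is a nonzero linear form $\mu_{jX}$ on $\mathbb R^{rt}$ with
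$$\mu_{jX}\circ\pi_j\le0\quad\text{on }X\cap U'.\tag{7}$$

Let $W_j\subset\mathbb R^{rt}$ be the set of points at which none of the $N'$ forms $\mu_{jX}$ vanishes and fewer than $N'/(R+1)$ of them are positive. For any $R+1$ points of $W_j$, some form is negative at all of them. By Carathéodory's theorem, $0\notin\operatorname{conv}W_j$. Thus, some nonzero linear form is nonpositive on $W_j$. Let $\lambda_j$ be its composition with $\pi_j$.

Cut $U'$ into the sets
$$U_j=U'\cap\{\lambda_1<0,\dots,\lambda_{j-1}<0,\ \lambda_j>0\},\qquad j=1,\dots,m,$$
$$U_0=U'\cap\{\lambda_1<0,\dots,\lambda_m<0\}.$$
For $j\ge1$, cut $U_j$ further by the hyperplanes $\mu_{jX}\circ\pi_j=0$. These come from at most $N$ hyperplanes in a space of dimension at most $R$, so they produce at most $(N+1)^R$ parts. The whole step produces at most
$$1+N^\tau(N+1)^R\le(N+1)^{2R}$$
parts.

For $j\ge1$, the set $\pi_j(U_j)$ misses $W_j$. On each part of $U_j$, at least $N'/(R+1)$ of the functions in (7) are therefore positive, and the part misses the corresponding flats. The set $U_0$ misses all the $Y_j$, so its value of $t$ is smaller than that of $U'$.

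Repeat the step until no part meets a flat. Neither $N'$ nor $t$ increases on passing to a subset. Along any chain of parts, there are at most $(R+1)\ln N+1$ steps of the first kind and at most $\tau$ of the second. The logarithm of the final number of parts is therefore at most
$$2R\log(N+1)\,[(R+1)\ln N+1+\tau].\qquad\square$$

**Proposition 4.1.** There is an absolute constant $C$ such that every difference-definite CPQF with $k\ge2$ expressions, in any dimension, satisfies
$$\log\nu(f)\le C(\log\kappa)^{13}(\log k)^2\le C(\log k)^{15}.$$

**Proof.** Suppose that $E$ has degree at most $r$ on an open convex polyhedron $U\subset\Omega$, where $1\le r\le\log\kappa$. Let $\mathcal X$ consist of the flats of codimension $r$ at which $E$ has a nonzero jump in $U$. Each is an intersection of $r$ members of $\mathcal A$, so $N=|\mathcal X|\le k^{2r}$. If $N\ge1$, Lemma 4.1 allows us to apply Lemma 4.2 with $\tau=O(\log^4\kappa)$. Since
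$$r\tau=O(\log^5\kappa),\qquad\log(N+1)=O(\log\kappa\,\log k),$$
we can cut $U$ into $2^{O(\log^{12}\kappa\,\log^2k)}$ parts that meet no flat of $\mathcal X$. By Lemma 3.1(ii), $E$ has degree at most $r-1$ on each part.

By Proposition 3.1, we can start with $U=\Omega$ and $r=\lfloor\log\kappa\rfloor$. After $r$ rounds, we have $2^{O(\log^{13}\kappa\,\log^2k)}$ parts, on each of which $H$ is a constant matrix $H_0$. On such a part, $f(x)-x^TH_0x/2$ is convex and piecewise affine. It is the maximum of its at most $k$ affine expressions, so the closure of the part splits into at most $k$ pieces. $\square$

To show that the exponent of $\log k$ in the first inequality cannot be lowered, we use the following theorem of Balodis, Ben-David, Göös, Jain, and Kothari (Ref. 13) on the Alon–Saks–Seymour problem:

(G) For every $\epsilon>0$, there are arbitrarily large $m$ for which some graph is an edge-disjoint union of $m$ complete bipartite graphs and has chromatic number at least $2^{(\log m)^{2-\epsilon}}$.

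**Proposition 4.2.** Let a graph $\Gamma$ on $n$ vertices be an edge-disjoint union of $m\ge1$ complete bipartite graphs. Then, there is a differentiable, hence difference-definite, CPQF on an $n$-simplex with
$$k\le3m+1,\qquad\kappa\le4,\qquad\nu(f)\ge\chi(\Gamma),$$
where $\chi$ denotes the chromatic number. Consequently, for every $\epsilon>0$, there are such functions with arbitrarily large $k$ and
$$\log\nu(f)\ge(\log k)^{2-\epsilon}.$$

**Proof.** Let $A_j,B_j\subset\{1,\dots,n\}$ be the two sides of the $j$th bipartite graph, and write $x(A)=\sum_{i\in A}x_i$. On the simplex $\Delta=\{x\ge0\mid\sum_ix_i\le1\}$, define
$$f(x)=c\|x\|^2+\sum_{j=1}^m\phi_2\big(x(A_j)-2/5,\ x(B_j)-2/5\big),$$
with $\phi_2$ as in (3), and put $f=+\infty$ elsewhere. The sum has a Lipschitz gradient, so $f$ is convex for large $c$.

On $\Delta$, the $j$th term vanishes outside the closed set
$$K_j=\{x\in\Delta\mid x(A_j)\ge2/5,\ x(B_j)\ge2/5\}.$$
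These sets are pairwise disjoint. Indeed, for $i\ne j$, the absence of a common edge gives
$$[A_i\cap A_j=\emptyset\ \text{ or }\ B_i\cap B_j=\emptyset]\quad\text{and}\quad[A_i\cap B_j=\emptyset\ \text{ or }\ B_i\cap A_j=\emptyset].$$
In each of the four cases, three of the sets $A_i,B_i,A_j,B_j$ are pairwise disjoint. A point of $K_i\cap K_j$ would thus have coordinate sum at least $6/5$, which is impossible. Since $\phi_2$ has at most three nonzero expressions, we obtain $k\le3m+1$ and $\kappa\le4$.

Now, take any system of pieces for $f$, and color the vertex $u$ of $\Gamma$ by a piece containing the unit vector $e_u$. The point $e_u$ lies in no $K_j$, so the expression on this piece is $c\|x\|^2$. Suppose that $uv$ is an edge of the $j$th bipartite graph. At $x=(e_u+e_v)/2$, we have $x(A_j)=x(B_j)=1/2$, and hence $f(x)>c\|x\|^2$. By convexity of the pieces, $u$ and $v$ receive different colors. This proves $\nu(f)\ge\chi(\Gamma)$.

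For the last assertion, we may assume $\epsilon<1$ and apply (G) with $\epsilon/2$. Along the resulting sequence, $\nu(f)$ tends to infinity, and so does $k$ by Proposition 2.1. $\square$

## 5. Conclusions

Sun's two types of CPQF are defined by a condition on neighboring pieces, and they differ greatly in global size. When the dimension is unrestricted, a difference-indefinite CPQF with $k$ expressions can need exponentially many pieces, while a difference-definite one needs only quasi-polynomially many. No polynomial bound holds, even for differentiable functions with at most four expressions at each point. If $\kappa$ is bounded by a fixed number at least four, the best exponent $\alpha$ in a bound $\log\nu(f)=O((\log k)^\alpha)$ for the difference-definite type is exactly 2. Without a bound on $\kappa$, we have shown only that it lies between 2 and 15.

On arbitrary pieces, separability is replaced by a decomposition into a polyhedral function, a quadratic function, and functions of at most $\lfloor\log\kappa\rfloor$ linear forms each. This number of linear forms cannot be reduced.
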